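# Min-Plus Products Beyond the Square-Root Threshold in the Low-Bandwidth Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task $\langle n,d,n\rangle$ of multiplying an $n\times d$ matrix by a $d\times n$ matrix on $n$ machines. Each machine sends and receives $O(\log n)$ bits per round, and local computation is free. Gupta, Suomela and Vahidi determined the complexity for $d\le\sqrt n$. For larger $d$, the known bounds over semirings are $\tilde\Omega(n)$ and $O(d^{2/3}n^{2/3})$, and the upper bound is optimal for conventional algorithms.

We show that for the min-plus product the *lower* bound is the right answer in a polynomial range above $\sqrt n$. For every $\gamma$ there is a small $\delta>0$ such that $\langle n,d,n\rangle$ has a randomized $O(n\log n)$-round algorithm for all $d\le n^{1/2+\delta}$. This holds over every semiring with at most $n^\gamma$ elements whose addition returns one of its arguments. In a range of the same form, all sums $\sum_k f(a_{ik},b_{kj})$ of an arbitrary polynomially bounded integer function take $O(n)$ rounds deterministically.

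For arbitrary semirings of polynomial size we match the lower bound to first order: at $d=n^{1/2+x}$, the exponent of the randomized round complexity is $1+o(x)$ as $x\to0$. The previous bound was $1+2x/3$.

## 1 Introduction

This work asks how large the inner dimension of a matrix product can be before computing the product takes substantially more communication than moving its output once.

### 1.1 Setting and Prior Work

**Centralized setting.** Over fields, Coppersmith [8] proved that $\langle n,n^\alpha,n\rangle$ takes only $n^{2+o(1)}$ operations for some $\alpha>0$. This is now known for $\alpha=1/2$ [2, 22]. These algorithms rely on cancellation, which a semiring need not offer.

**Distributed setting.** In the low-bandwidth model, each of $n$ machines exchanges one word per round. Up to constant factors, $n$ such rounds correspond to one round of the congested clique [15]. Square matrices over a semiring can be multiplied in $O(n^{4/3})$ rounds [5]. Over fields, Le Gall [14] transferred Coppersmith's phenomenon to this setting: $\langle n,d,n\rangle$ takes $n^{1+o(1)}$ rounds for $d\le n^{(1+\alpha)/2}$.

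**Rectangular matrices over semirings.** Gupta, Suomela and Vahidi [12] gave matching bounds of order $d\sqrt n$ for $d\le\sqrt n$. Above this threshold their lower bound stays linear in $n$, while the best upper bound grows as $d^{2/3}n^{2/3}$ [6]. They expected a tight unconditional bound there to require a breakthrough. They proposed to look instead for a tight lower bound conditioned on the optimality of $n^{4/3}$ for square matrices.

### 1.2 Our Contributions

**Problem setting.** Inputs and outputs may be distributed in any fixed balanced way. A semiring is *selective* if $a+b\in\{a,b\}$ for all $a,b$. Examples are the max-min semiring and the min-plus semiring on $\{0,\dots,W,\infty\}$, where weights above $W$ become $\infty$. "With high probability" means with probability at least $1-1/n$.

**Results.** Our main result is an analog of Coppersmith's theorem for selective semirings.

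**Theorem 1.** *For every $\gamma$ there is $\delta>0$ with the following property. Over every selective semiring with at most $n^\gamma$ elements, $\langle n,d,n\rangle$ with $d\le n^{1/2+\delta}$ can be solved in $O(n\log n)$ rounds with high probability.*

For $d\ge\sqrt n$ and semirings with $n^{\Omega(1)}$ elements, this is optimal up to one logarithmic factor (Lemma 6). In the congested clique it gives $O(\log n)$ rounds. If the terms are added as integers, both the logarithm and the randomness disappear.

**Theorem 2.** *For every $\gamma$ there is $\delta>0$ with the following property. Let $d\le n^{1/2+\delta}$, let the input entries come from a set of size at most $n^\gamma$, and let $f$ be any known integer function with $|f|\le n^\gamma$. Then all $n^2$ sums $\sum_{k=1}^d f(a_{ik},b_{kj})$ can be computed deterministically in $O(n)$ rounds.*

This covers, for example, all pairwise Hamming or $\ell_1$ distances among $n$ points with $n^{1/2+\delta}$ polynomially bounded integer coordinates. For general semirings we determine the slope of the exponent just above the threshold, and it is zero.

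**Theorem 3.** *For all $\gamma,\epsilon>0$ there is $x_0>0$ such that the following holds for every fixed $x\in(0,x_0]$. Over every semiring with at most $n^\gamma$ elements, $\langle n,d,n\rangle$ with $d\le n^{1/2+x}$ can be solved in $O(n^{1+\epsilon x})$ rounds with high probability.*

As a by-product, the hypothesis behind the conditional semiring lower bounds of [12] fails for randomized algorithms.

**Corollary 4.** *For every $\gamma$ there is $\delta>0$ such that, over every semiring with at most $n^\gamma$ elements, $\langle n,n,n\rangle$ can be solved in $O(n^{4/3-\delta})$ rounds with high probability.*

| $d=n^{1/2+x}$, small fixed $x>0$ | Selective semirings | All semirings |
|---|---|---|
| Previous upper bound [6] | $O(n^{1+2x/3})$ | $O(n^{1+2x/3})$ |
| New upper bound (randomized) | $O(n\log n)$ | $n^{1+o(x)}$ as $x\to0$ |
| Unconditional lower bound [12] | $\Omega(n)$ | $\Omega(n)$ |

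*Table 1: $\langle n,d,n\rangle$ over semirings with $n^{\Theta(1)}$ elements.*

The constants $\delta$ and $x_0$ given by our proofs are extremely small. The algorithms are not meant to be practical.

### 1.3 Techniques

**Products of many factors.** We write a word in base $t=n^\delta$ and replace each digit by a unit vector. Any function of the word then becomes a multilinear form in $D=O(1/\delta)$ short vectors. These vectors can be added and subtracted even when semiring elements cannot.

**Aggregation.** To save communication, we add up the vectors of $t$ unrelated subproblems and send only the sum. The other $t-1$ summands cause an error, which must be corrected. We choose the groups so that, for a suitable set of subproblems, all errors come from few columns of the input. The correcting machine can afford to receive these columns in full.

Thus each factor is either compressed or becomes cheap to send in the clear. We iterate until this has happened sufficiently for all factors. Two features of the iteration matter:

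- It uses only $t^{O(\sqrt D)}=n^{O(\sqrt\delta)}$ columns at a time, so it fits into the matrix. A bound of $t^{O(D)}$ would not suffice.
- It replicates the output only a constant number of times.

**From sums to semirings.** The resulting primitive lets the owner of each output entry ask for an integer sum over its $d$ terms. To find a minimum, we discard most terms with a public sample and search the rest with short fingerprints. For a general semiring, we show that polylogarithmically many such queries determine a sum in any commutative monoid of polynomial size. These queries are longer, which causes the extra factor in Theorem 3.

### 1.4 Discussion

**Comparison with conventional algorithms.** The bound $d^{2/3}n^{2/3}$ is optimal for algorithms that evaluate the usual circuit of elementary products and sums [9, 13]. Our messages are linear combinations of encoded digits, so those lower bounds do not apply. The model of [12] permits such messages.

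**Comparison with centralized min-plus algorithms.** Alman and Vassilevska Williams [1] recently obtained truly subcubic time for the min-plus product, using the additive structure of the weights. We count only communication, use no structure of the semiring product, and match a lower bound. We are not aware of an earlier near-linear round bound for min-plus products with polynomial weights and $d\ge n^{1/2+\Omega(1)}$.

**Origins of the tools.** Adding unrelated instances and correcting the cross terms is Pan's trilinear aggregation [18]; see also [20, 21]. Confining the errors to a small space is in the spirit of interference alignment [4] and of the shift protocols of [19]. We arrange it with Nisan–Wigderson designs [17]. Assigning the monomials of an expansion to parties by counting their factors appears in [3].

Section 5 uses Clarkson's sampling idea [7], prefix fingerprints as in [16], and the Steinitz lemma in the manner of [10]. The main new ingredient is the iteration in Section 3.

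### 1.5 Open Problems for Future Work

We do not know whether Theorem 1 extends to all semirings, or whether it can be derandomized. The extent of the near-linear region is also open; over fields it reaches at least $d=n^{3/4}$. Finally, our method does not give a tight bound for $\langle d,n,d\rangle$.

## 2 Preliminaries

### 2.1 Model and Problem Definitions

A *word* has $O(\log n)$ bits. In a synchronous round, each machine may send one word and receive one word. Local computation and memory are unlimited. All machines know the dimensions, the semiring $\mathcal S$, and the balanced assignment of input and output positions.

We round $n$ up to a power of $64$. Each machine then simulates $O(1)$ machines. We pad the matrices with entries that contribute zero. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

### 2.2 Observations and Toolbox

**Observation 5 (Routing).** *A communication pattern that is known in advance, and in which every machine sends and receives at most $M$ words, can be executed in $M$ rounds.*

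This follows by edge-coloring the bipartite multigraph of messages with $M$ colors.

**Lemma 6 (Lower bound, from [12]).** *Let $\sqrt n\le d=o(n)$. Solving $\langle n,d,n\rangle$ over $\mathcal S$ with probability $2/3$ requires $\Omega(n\log|\mathcal S|/\log n)$ rounds.*

*Proof.* By [12, Section 3.2], for every balanced distribution one input matrix can be fixed so that the output of one machine contains $\Omega(n)$ different entries of the other. Choose the latter matrix uniformly at random. The machine initially holds $O(d)$ of its entries and learns $O(\log n)$ bits per round, counting sender identities and silence. Fano's inequality gives the bound. ∎

**Lemma 7 (Designs, cf. [17]).** *Let $t\ge2$ be a power of two, and let $b=\beta\log t$ be an integer with $\beta\ge1$. There are $N\le12\beta^2\log t$ and sets $S_1,\dots,S_t\subseteq[N]$ of size $b$ whose pairwise intersections have size at most $\log t$.*

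*Proof.* Take the graphs of $t$ random functions $[b]\to[\lceil11\beta\rceil]$. Two of them agree in at least $\log t$ places with probability at most $\binom b{\log t}(11\beta)^{-\log t}\le(\mathrm e/11)^{\log t}<t^{-2}$. Apply the union bound. ∎

**Lemma 8 (Steinitz lemma [11]).** *Fix any norm on $\mathbb R^r$. Vectors of norm at most $1$ that sum to zero can be ordered so that all partial sums have norm at most $r$.*

## 3 Distributing Products of Many Factors

### 3.1 Cells and Layouts

Fix integers $h,D\ge1$ and a power of two $t\ge2$. Let $\mathcal P$ be a set of *positions* and $J$ a set of *columns*. Both sizes are powers of two, and $t\le|\mathcal P|\le t^{2h}$. A *task* is a pair $\tau\in\mathcal P\times J$. Let $V$ be the free abelian group with one basis vector $[\tau]$ per task, and put
$$\Delta=\sum_\tau[\tau]\otimes\cdots\otimes[\tau]\in V^{\otimes(D+2)}.$$
We call the first tensor component the *anchor*. The others are the *factors* $0,1,\dots,D$. In Section 4, the anchor will select an entry of $A$, factor $0$ will select an output, and the other factors will carry digits.

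A *cell* consists of a set $P\subseteq\mathcal P$, lists $M^0,\dots,M^D$ of vectors in $V$, and a *value*. The value is a specified integer combination of tensors
$$[\tau]\otimes\xi_0\otimes\cdots\otimes\xi_D,$$
where the position of $\tau$ lies in $P$ and $\xi_e$ is an item of $M^e$. To *merge* cells, we unite their position sets, concatenate their lists, and add their values. Lists may be padded with zero vectors.

A *layout* partitions $J$ into *clusters* of equal size and attaches $2^b\ge t$ cells to each cluster. These cells are indexed by $z\in\{0,1\}^b$, and the position set of a cell depends only on $z$. We define $\nu$ so that each cluster has $\nu2^b$ columns. Thus $\nu$ is a power of two, possibly smaller than $1$, and there are $|J|/\nu$ cells in total.

Each factor $e$ has a *rate* $\lambda_e$ and one of two types, both fixed throughout the layout.

- **Coded.** In each cell, $M^e$ consists of $\lambda_e|\mathcal P|\nu$ vectors, all supported on the columns of the cell's cluster.
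- **Plain.** In each cell, $M^e$ consists of the basis vectors of at most $\lambda_e\nu$ columns. These columns may lie in any clusters.

The value of a layout is the sum of the values of its cells.

### 3.2 The Decomposition

**Lemma 9.** *There is an integer $K=K(h)$ such that, if $|J|=t^{K\lceil\sqrt D\rceil}$, then $\Delta$ is the sum of the values of $O_{h,D}(1)$ layouts. Each of them has the following properties.*

1. *Every cell has at most $t^{h+2}$ positions, and $1/|\mathcal P|\le\nu\le|J|$.*
2. *Factor $0$ is coded with rate $t^{-h}$, or plain with rate $1$.*
3. *Every other factor is coded with rate at most $t^{2-h}$, or plain with rate at most $t^3$.*

*Proof.* Start with one cluster per column and one cell per task. This layout has value $\Delta$ and $\nu=1/|\mathcal P|$. Every cell has one position, and every factor is coded with rate $1$.

We describe a step that replaces a layout by several children with the same total value. Some coded factors will become *marked*; initially none is. Put $g=\lceil\sqrt D\rceil$.

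**Grouping the clusters.** Take $N$ and $S_1,\dots,S_t$ from Lemma 7 for the current $b$. Split the clusters into batches of $t2^{N-b}$. We check at the end that there are enough clusters. All batches are treated identically.

Label the clusters of a batch by pairs $(r,y)$, where $r\in[t]$ and $y\in\{0,1\}^{[N]\setminus S_r}$. Identify the cell indices of cluster $(r,y)$ with $\{0,1\}^{S_r}$. The cells of the batch are then the pairs $(r,x)\in[t]\times\{0,1\}^N$. Here $x|_{S_r}$ is the index of the cell, and $r$ together with the other bits of $x$ identifies its cluster.

**Splitting the values.** For a coded factor, let $M_{s,x}$ be its list in cell $(s,x)$. These lists have equal length, so we can add them item by item:
$$\bar M_x=\sum_{r}M_{r,x},\qquad \hat M_{s,x}=\sum_{r\ne s}M_{r,x}.$$
The value of a cell is multilinear in its lists. Substitute $M=\bar M-\hat M$ for every coded factor $e\ge1$, and expand. In each term, let $Z$ be the set of factors that received $\hat M$. Call $Z$ *heavy* if it contains a marked factor or $|Z|\ge g$, and *light* otherwise.

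If $Z$ is heavy, replace every $\bar M$ by $M+\hat M$ and expand again. The new sets $Z$ contain the old one, so they are still heavy. If $Z$ is light and factor $0$ is coded, substitute $M=\bar M-\hat M$ for factor $0$ too.

The resulting patterns of $M,\bar M,\hat M$ and their integer coefficients are the same in all cells. There are at most $3^{D+1}$ patterns. Each gives one child, according to one of three cases.

**Case 1: $Z$ is light, and factor $0$ is plain or has $\bar M$.** The batch becomes one cluster. For each $x$, merge the $t$ cells $(s,x)$. Then $\nu'=t\nu$, and position sets grow by a factor of at most $t$.

A coded factor outside $Z$ has the same list $\bar M_x$ in all $t$ cells. We keep one copy, which divides its rate by $t$. The rates of plain factors and of the factors in $Z$ do not change. We mark the factors in $Z$.

**Case 2: $Z$ is heavy.** All coded factors outside $Z$ have their original lists. For each $s$, unite the clusters $(s,y)$ over all $y$, and merge their cells of equal index $z$. Then $b$ and the position sets are unchanged, and $\nu'=2^{N-b}\nu$. Factors outside $Z$ keep their types and rates.

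The factors in $Z$ become plain. In the new cell $(s,z)$, their vectors are supported on the old clusters
$$(r,\;x|_{[N]\setminus S_r})\qquad\text{with } r\ne s\text{ and }x|_{S_s}=z.$$
For each $r$ there are $2^{N-|S_r\cup S_s|}\le t2^{N-2b}$ such clusters. Together they have at most
$$t\cdot t2^{N-2b}\cdot\nu2^b=t^2\nu'$$
columns. We expand the vectors in the basis of these columns, which gives rate $t^2$.

**Case 3: $Z$ is light, and factor $0$ has $\hat M$.** Split each cell $(s,x)$ into $t-1$ cells $(s,x,r)$, one for each $r\ne s$, in which factor $0$ has the list $M_{r,x}$. The batch becomes one cluster. For each label $(r,y)$, merge all cells $(s,x,r)$ with $s\ne r$ and $x|_{[N]\setminus S_r}=y$. The new cluster has $t2^{N-b}$ cells, so $\nu'=2^b\nu$.

In the new cell, factor $0$ is supported on the single old cluster $(r,y)$, which has exactly $\nu'$ columns. It therefore becomes plain with rate $1$. Fewer than $t2^b$ cells were merged, so the other factors keep their types and their rates grow by a factor of at most $t$.

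For each $s\ne r$, the index $x|_{S_s}$ takes $2^{|S_r\cap S_s|}\le t$ values among the merged cells. Hence position sets grow by a factor of at most $t^2$.

**Final rates.** Apply the step recursively, and stop a branch when Case 1 has occurred $h$ times. Case 3 occurs at most once on a branch, since it makes factor $0$ plain. Also, $\nu$ never decreases. This gives property 1.

While factor $0$ is coded, every occurrence of Case 1 divides its rate by $t$. Once it is plain, its rate stays $1$. This gives property 2.

Any other coded factor misses this division at most once, since it is marked afterwards and a light set contains no marked factor. Allowing one more factor $t$ for Case 3 gives property 3.

**Depth and number of columns.** Each occurrence of Case 2 makes at least $g$ factors plain, or makes a marked factor plain. The former happens at most $D/g\le g$ times on a branch. The latter happens at most $h(g-1)$ times. A branch therefore has at most $(h+1)g+1$ steps, and there are $O_{h,D}(1)$ leaves.

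The ratio $\beta=b/\log t$ starts at most $2h$ and is unchanged in Case 2. In Cases 1 and 3 we have $\log t\le b'\le N$, so $\beta'\le12\beta^2$. These two cases occur at most $h+1$ times in total. Hence throughout the recursion $N\le N_0\log t$, for an integer $N_0$ that depends only on $h$.

A batch has at most $2^N\le t^{N_0}$ times as many columns as a cluster, and every new cluster lies inside a batch. Thus no batch needs more than $t^{N_0(h+2)g}$ columns. Take $K=N_0(h+2)$. All sizes are powers of two, so every grouping is exact. ∎

## 4 Sums of Arbitrary Functions

We now turn layouts into an algorithm. Corollary 4 needs it on a subset of the machines, so we state it for $p\le n$ machines.

**Lemma 10.** *For all integers $\gamma,\mu\ge1$ there is $\delta_0>0$ such that the following holds for every fixed $\delta\in(0,\delta_0]$ and all large $n$. Let $t$ be the power of two in $[n^\delta,2n^\delta)$, let $p\in[\sqrt n,n]$ be a power of four, and put*
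$$L=n^2/p,\qquad d=t^\mu\sqrt L,\qquad \ell=t^{-\mu-3}\sqrt L.$$
*Let $A,B,C$ have dimensions $n\times d$, $d\times n$ and $n\times n$, with entries in $\{0,\dots,n^\gamma-1\}$, and let $\theta_{ij}\in[t^6]$. Let $f$ be a known integer function with $|f|\le n^\gamma$. Given balanced inputs, $p$ machines can deterministically compute all the sums*
$$y_{ij}=\sum_{k=1}^d f(k,a_{ik},b_{kj},c_{ij},\theta_{ij})$$

*(a) in $O(t^3L)$ rounds;*

*(b) in $O(L)$ rounds, if $C$ is given implicitly as $c_{ij}=\phi(\alpha_i,\beta_j)$, where $\phi$ is known and each row label $\alpha_i$ and column label $\beta_j$ is an input of $\ell$ words.*

*Proof.* Put
$$h=2\mu+11,\qquad T=t^h,\qquad\kappa=t^{2\mu+5},\qquad D=2\lceil\gamma/\delta\rceil.$$
Apply Lemma 9 with $\mathcal P=[T]\times[\kappa]$. For fixed $\gamma$ and $\mu$ we have $\delta(2h+K\lceil\sqrt D\rceil)=O(\sqrt\delta)$. So for small enough $\delta_0$,
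$$|\mathcal P|\,|J|\le n^{1/4}.\tag{1}$$

As in [5], we split each index into an outer and an inner part. Rows become pairs $(i,i')$ with $i\in[T]$, middle indices become $(k,k')$ with $k\in[\kappa]$, and columns become $(j,j')$ with $j\in J$. The outer triples $(i,k,j)$ are the tasks.

**Expressing the sums through $\Delta$.** Fix inner indices $(i',k',j')$ and a value $\theta\in[t^6]$. Each task $\tau$ then determines a middle index and one entry each of $A$, $B$ and $C$. Write its entries of $B$ and $C$ with $D/2$ base-$t$ digits each. For $e\in[D]$, let $\chi_e([\tau])\in\mathbb Z^t$ be the unit vector of the $e$-th digit, and extend $\chi_e$ linearly to $V$.

A multilinear form can be prescribed freely on tuples of unit vectors. Let $F_\tau$ be the $D$-linear form on $\mathbb Z^t$ that maps the digit vectors of $(b,c)$ to the value of $f$ at the middle index and $A$-entry of $\tau$ and at $b,c,\theta$. On digit strings outside the domain of $f$, let it be zero. Let $\omega:V\to\mathbb Z^{[T]\times J}$ map $[(i,k,j)]$ to the unit vector of $(i,j)$. Define a linear map $\Psi$ by
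$$\Psi\big([\tau]\otimes\xi_0\otimes\cdots\otimes\xi_D\big)=F_\tau\big(\chi_1(\xi_1),\dots,\chi_D(\xi_D)\big)\,\omega(\xi_0).$$
Coordinate $(i,j)$ of $\sum_{k'}\Psi(\Delta)$ is the desired sum for row $(i,i')$ and column $(j,j')$, with $\theta$ as the last argument of $f$.

By linearity, it suffices to compute the contribution of each of the $O(1)$ layouts to each output, at that output's own value of $\theta$. We compute modulo an integer $q=n^{O(1)}$ with $q>2n^{\gamma+1}$. Every intermediate number then fits in a word, and the final residues determine the sums.

**Assigning the work.** Fix a layout, and define $u$ and $v$ by
$$Tu=t^{\mu+3}\sqrt L,\qquad \nu v=t^{-\mu-3}\sqrt L.$$
By (1), these are powers of two with $1\le u\le n/T$ and $1\le v\le n/|J|$. Partition the inner pairs $(i',j')$ into $u\times v$ boxes. Assign one machine to each combination of a cell and a box. This uses
$$\frac{|J|}{\nu}\cdot\frac n{Tu}\cdot\frac n{|J|v}=\frac{n^2}L=p$$
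machines. Each machine handles all $k'$ for its box.

The image under $\Psi$ of a cell's value is a linear combination of the vectors $\omega(\xi)$, $\xi\in M^0$. To compute its coefficients for any $\theta$, the machine needs the entries of $A$ at the cell's positions, and the vectors $\chi_e(\xi)$ for $\xi\in M^e$, $e\ge1$. For a coded factor we send these vectors. For a plain factor we send the matrix entries in its columns.

If factor $0$ is coded, the machine returns the coefficients, summed over $k'$, for all $t^6$ values of $\theta$. If factor $0$ is plain, the machine contributes to at most $Tu\cdot\nu v$ outputs. It receives their values of $\theta$ and returns one number for each.

**Counting words.** Using Lemma 9 and $|\mathcal P|=T\kappa$, we obtain the following bounds per machine and factor.

| Data | Number of words |
|---|---|
| Entries of $A$ | $t^2T\cdot u\cdot(d/\kappa)=L$ |
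| Coded digit of $B$ | $t^2\kappa\nu\cdot v\cdot(d/\kappa)\cdot t=L$ |
| Plain digit of $B$ | $t^3\nu v\cdot d=L$ |
| Coded digit of $C$ | $t^2\kappa\nu\cdot uv\cdot t=L/t^3$ |
| Plain digit of $C$ | $Tu\cdot t^3\nu v=t^3L$ |
| Coded factor $0$ | $\kappa\nu\cdot uv\cdot t^6=L$ |
| Plain factor $0$, in each direction | $Tu\cdot\nu v=L$ |

Only the plain digits of $C$ exceed $L$. The entries needed for such a digit form a submatrix with $Tu$ rows and at most $t^3\nu v$ columns. In case (b) we send the labels of these rows and columns instead. This takes $(Tu+t^3\nu v)\ell\le2L$ words.

**Routing.** Call the entries of a matrix with the same pair of inner indices a *bundle*. For the labels, a bundle consists of the words with the same inner index and the same place within the label. Each kind of data has at least $n\sqrt L/(|\mathcal P||J|)\ge p$ bundles, and their number is a power of two.

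We first distribute whole bundles evenly, in $O(L)$ rounds. Corresponding bundles of $C$, of $(\theta_{ij})$ and of the output share a holder. In case (b), we compute $C$ beforehand in $\sqrt L\times\sqrt L$ blocks, each from $2\ell\sqrt L=O(L)$ label words.

Every word that a machine needs is a function of one bundle, so the holder of that bundle can produce it. Every returned word concerns one output bundle. Its holder applies $\omega$ where necessary, selects the right $\theta$ for each entry, and adds the contributions.

All bundles of one kind cause the same amount of traffic, because every cell is used with every box. So each holder carries the average load, which is bounded by the table. The pattern does not depend on the input, and Observation 5 finishes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 10(b) with $p=n$, $\mu=1$, and constant $\phi$ and $\theta$. Then $L=n$, and the inner dimension is $t\sqrt n\ge n^{1/2+\delta}$. ∎

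## 5 $\langle n,d,n\rangle$ Multiplication

### 5.1 Upper Bound for Selective Semirings

*Proof of Theorem 1.* In a selective semiring, the relation $a+b=a$ is a total order, and a sum is the minimum of its terms. Number the elements from $0$ in this order. For each output $(i,j)$, give the index $k\in[d]$ the *key*
$$d\cdot\operatorname{number}(a_{ik}b_{kj})+(k-1).$$
The $d$ keys are distinct $O(\log n)$-bit integers, and it suffices to find the smallest. We use Lemma 10(b) with $p=n$, $\mu=1$, and $\lceil\gamma\rceil+1$ in place of $\gamma$. After padding, $d=t\sqrt n$ and $d/\ell=t^5$.

**Step 1: Sampling.** Machine 1 draws $\ell$ independent uniform indices from $[d]$ and broadcasts them, in $O(\ell\log n)$ rounds. Let $\alpha_i$ and $\beta_j$ consist of the sampled entries of row $i$ of $A$ and of column $j$ of $B$. These labels can be distributed evenly in $O(n)$ rounds. They determine the smallest sampled key, which we take as $c_{ij}$.

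Call a key a *candidate* if it is at most $c_{ij}$. An output has more than $m$ candidates only if the sample misses its $m$ smallest keys. This has probability at most $\exp(-m/t^5)$. Hence, with probability $1-n^{-\omega(1)}$, every output has at most $t^{11/2}$ candidates.

**Step 2: Searching.** Machine 1 broadcasts $\lceil8/\delta\rceil$ independent random $\mathbb F_2$-linear maps from key-length bit strings to strings of $6\log t$ bits. Under each map, two different strings collide with probability $t^{-6}$.

The owner of each output finds the smallest key one bit at a time. Suppose that it knows the prefix $\pi$. The next bit is $0$ exactly if some candidate begins with $\pi0$. For each map, the owner sets $\theta_{ij}$ to the hash of $\pi0$, padded with zeros. One call to Lemma 10(b) counts, for all outputs at once, the candidates whose prefix of the same length has this hash. The owner chooses $0$ if all counts are positive, and $1$ otherwise.

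If a candidate begins with $\pi0$, the decision is correct. Otherwise each count is positive with probability at most $t^{-1/2}$, so the decision is wrong with probability at most $n^{-4}$. A union bound over the $O(n^2\log n)$ decisions proves correctness. There are $O(\log n)$ calls, each taking $O(n)$ rounds. ∎

### 5.2 Upper Bound for Arbitrary Semirings

Here we use only that $(\mathcal S,+,0)$ is a finite commutative monoid, which we may assume to be nontrivial. Write $x\mid y$, and say that $x$ *divides* $y$, if $x+z=y$ for some $z$. For an integer $m\ge0$, let $mx$ be the sum of $m$ copies of $x$. Put
$$\rho=\lceil\log|\mathcal S|\rceil,\qquad H=\rho(\rho+2).$$
We first show that, in the presence of $H$ copies of $w$, a sum of divisors of $w$ is determined by a few integer sums.

**Lemma 11.** *For every $w\in\mathcal S$ there is a map $g_w$ from the divisors of $w$ to $\{-1,0,1\}^r$, with $r\le\rho$, such that the following holds. For any divisors $s_1,\dots,s_m$ of $w$, the vector $\sum_kg_w(s_k)$ determines $Hw+\sum_ks_k$.*

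*Proof.* Call a list $b_1,\dots,b_r$ of divisors of $w$ *independent* if $r\le\rho+1$ and the $2^r$ elements
$$(\rho+1-r)w+\sum_{i\in U}b_i,\qquad U\subseteq[r],$$
are distinct. The empty list is independent, and counting shows that every independent list has $r\le\rho$. Fix a longest one.

Let $s\mid w$, say $s+\bar s=w$. Appending $s$ to the list gives two different subsets whose sums agree after adding $(\rho-r)w$. If neither subset contains $s$, add $w$ to both sides. If both contain $s$, add $\bar s$. Either way we contradict independence. So there are $U,U'\subseteq[r]$ with
$$(\rho-r)w+s+\sum_{i\in U}b_i=(\rho-r)w+\sum_{i\in U'}b_i.\tag{2}$$
Define $g_w(s)=\mathbf 1_{U'}-\mathbf 1_U$.

For $v\in\mathbb Z^r$ with $\|v\|_\infty\le\rho+1$, put $\langle v\rangle=\rho w+\sum_i(\rho+1+v_i)b_i$. If $\|v\|_\infty\le\rho$, every $b_i$ occurs in this sum, and (2) gives
$$\langle v\rangle+s=\langle v+g_w(s)\rangle.\tag{3}$$

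Suppose that two lists $(s_k)$ and $(s'_l)$ have the same vector sum. By Lemma 8, we can order the vectors $g_w(s_k)$ and $-g_w(s'_l)$ so that every partial sum $v$ has $\|v\|_\infty\le\rho$. Process them in this order. By (3), each step preserves the element
$$\langle v\rangle+\sum_{k\text{ unprocessed}}s_k+\sum_{l\text{ processed}}s'_l.$$
Hence $\langle0\rangle+\sum_ks_k=\langle0\rangle+\sum_ls'_l$. Since $\langle0\rangle$ divides $Hw$, the claim follows. ∎

**Lemma 12.** *If $y_0,\dots,y_m$ are exchangeable random elements of $\mathcal S$, then $y_0$ divides $y_1+\dots+y_m$ with probability at least $1-\rho/(m+1)$.*

*Proof.* In any fixed list, call an index bad if its element does not divide the sum of the others. Different sets of bad indices have different sums. Indeed, if two sums agreed, an element indexed in only one of the sets would divide the sum over the other set. So at most $\rho$ indices are bad, and exchangeability finishes the proof. ∎

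**Lemma 13.** *Let $|\mathcal S|\le n^\gamma$ and $d\le n$. There is a family of $n^{O(1)}$ polynomially bounded integer functions $G$ with the following property. For any unknown $s_1,\dots,s_d\in\mathcal S$, a randomized algorithm finds $\sum_ks_k$ with probability $1-n^{-5}$, using $\log^{O(1)}n$ adaptive queries of the form $\sum_kG(k,s_k)$.*

*Proof.* We allow three kinds of queries, with parameters $k_0\in[d]$ and $w,w'\in\mathcal S$:

- the name of the element $s_{k_0}$;
- the number of $k\le k_0$ with $s_k\nmid w$;
- one coordinate of $\sum g_{w'}(s_k)$ over the terms dividing $w'$, optionally omitting those that divide $w$.

The algorithm maintains an element $w$ and a set $E$ of indices whose terms it has read. Let $R$ be the set of indices $k\notin E$ with $s_k\nmid w$. The invariant is that the algorithm knows $x=\sum_{k\notin R}s_k$, and that $Hw\mid x$. Initially $w=0$ and $E=\emptyset$, and Lemma 11 gives $x$.

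The contribution of $E$ to any query can be subtracted locally. So the algorithm can compute $|R|$. By binary search it can also read the term of any given rank in $R$, using $O(\log n)$ queries.

**A phase.** Let $m=8\rho(1+4H^2\rho)$. If $|R|\le m$, read all remaining terms and finish. Otherwise read $m$ terms of $R$, drawn uniformly without replacement. Let $y$ be the sum of the first $8\rho$ of them, and $z$ the sum of all of them. Add their indices to $E$, and add $z$ to $x$.

If $Hy\nmid z$, the phase ends. Otherwise put $w'=w+y$, so that $Hw'\mid x$. Query the sum of $g_{w'}(s_k)$ over the remaining $k\in R$ with $s_k\mid w'$. By Lemma 11 it determines the sum of these terms plus $Hw'$, and hence their sum plus $x$. Update $x$ to this value and replace $w$ by $w'$. The invariant is preserved.

**Progress.** Cut the sample into blocks of $8\rho$ terms. After the first block, form $H$ groups of $4H\rho$ blocks each. By Lemma 12, applied to block sums, $y$ fails to divide the sum of a given group with probability at most $1/(4H)$. So $Hy\mid z$ with probability at least $3/4$.

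By Lemma 12 again, a uniform term of $R$ outside the first block fails to divide $y$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ at most half of the terms of $R$ fail to divide $y$.

Each phase therefore halves $|R|$ with probability at least $1/2$, whatever happened earlier. With probability $1-n^{-5}$, the algorithm finishes within $O(\log n)$ phases. ∎

*Proof of Theorem 3.* The owner of output $(i,j)$ runs Lemma 13 on the terms $s_k=a_{ik}b_{kj}$. It stores the name of its current query in $c_{ij}$. One call to Lemma 10(a), with $\gamma$ replaced by a larger constant and with constant $\theta$, answers one query for every output. Under the parameters of that lemma, $p$ machines therefore compute the product in
$$t^3L\log^{O(1)}n\tag{4}$$
rounds, with failure probability at most $n^{-3}$.

Take $p=n$, $\mu=\lceil4/\epsilon\rceil$, $x_0=\mu\delta_0$ and $\delta=x/\mu$. The inner dimension is $t^\mu\sqrt n\ge n^{1/2+x}$, and (4) is $O(n^{1+4x/\mu})=O(n^{1+\epsilon x})$. ∎

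### 5.3 Consequence for Square Matrices

*Proof of Corollary 4.* Take $\mu=6$, a sufficiently small $\delta$, and $p=t^4n^{2/3}$. In Lemma 10 this gives $L=n^{4/3}/t^4$ and inner dimension $t^6\sqrt L=p$.

Split the middle indices into $n/p$ intervals of length $p$, and give each interval its own $p$ machines. Distributing the inputs takes $O(n)$ rounds. By (4), all groups compute their partial products in parallel in $(n^{4/3}/t)\log^{O(1)}n$ rounds. To add them up, each machine sends and receives $O(L)$ entries. The total is $O(n^{4/3-\delta/2})$ rounds. ∎
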